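# When Is the Replication Rate Blind to All Publication Bias?

Claude

*Autonomous unpublished manuscript*

*Vu (2022) shows that the replication rate ignores the suppression of insignificant results. I determine how far this invariance extends in his model, with normal estimates, 5% tests, and replications sized to detect the original estimate at a common intended power above one half. I construct a distribution of true effects whose expected replication rate is exactly one half under every publication rule based on t-ratios. Up to signs, and apart from the case where all effects are zero, it is the only distribution whose rate is invariant. Among centered normal scale mixtures, one half is also an exact dividing line. Favouring larger t-ratios never lowers a rate of at least one half, but it can lower any rate strictly between 0.025 and one half.*

Replication projects are usually summarized by one number, the share of significant findings that are significant again with the same sign. That share was 61% in experimental economics (Camerer et al., 2016) and 36% in psychology (Open Science Collaboration, 2015). Both projects followed the *common power rule*, which chooses each replication's sample size to detect the original estimate with a stated probability.

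Vu (2022, Proposition 1) proves that the expected replication rate is unaffected by how journals treat insignificant results. The same proposition says that the rate does depend on how they choose among significant ones. The support for this second statement is that the selection function appears in the formula for the rate, together with a simulation in which favouring highly significant results raises it. Two questions remain. Can the invariance extend to all selection on t-ratios? When it does not, which way does the rate move?

I give three sets of results. First, complete invariance is possible. There is a literature in which replication outcomes are independent fair coin tosses, whatever authors and journals do with the t-ratios. At 92% intended power, about 21% of its studies are significant before selection, which lies between Vu's estimates for psychology and economics.

Second, the example cannot be improved. Among all distributions of standardized effect magnitudes, the only other one with an invariant rate puts every effect at zero. So no choice of intended power, and no fixed discount on the original estimate, produces a rate above 50% that is invariant to publication bias. This also yields a uniform lower bound. If a literature's rate is bounded away from 0.025, one half and intended power, then some modest change in the publication threshold moves it by an amount bounded away from zero.

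Third, I sign the response when effects follow a scale mixture of centered normals. In this class a stricter publication rule never lowers a rate of at least one half, and one half is the smallest nontrivial level with this property. The proof gives a sharp lower bound on how replication probability changes with the original t-ratio.

This article builds on the selection model of Andrews and Kasy (2019) and on the analysis of the common power rule in Vu (2022, 2024). Van Zwet and Goodman (2022) and Vu and Faridani (2026) estimate the probability of replication given the original p-value. The latter observe that this curve does not depend on selection. The replication rate averages the curve with weights that do depend on selection, so my question is when the curve is flat. The calculation behind my example is a standard predictive power formula, and it is known that predictive and conditional power agree at 50% (Spiegelhalter and Freedman, 1986; Micheloud and Held, 2022). The main work here is the converse.

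The closest mathematical results are by Letac, Mattner and Piccioni (2018) and Barnes, Dytso, Liu and Poor (2024), who characterize the normal law by linearity of a median. Their condition is a convolution equation, and its probability level is fixed at one half in advance. Here the level is unknown, and the equation is not a convolution because replication noise grows with the original estimate. I borrow their use of positivity to control growth and then argue differently. Finally, Benjamin et al. (2018) propose a stricter significance threshold, and Crane (2017) argues that p-hacking could make it backfire. The reversals below involve no p-hacking.

## I. Simple Example

Let every original study have standard error one, and let replications have 92% intended power. An original estimate $z$ is then replicated with standard error $|z|/3.365$. The replication succeeds exactly when its estimate has the same sign and is at least $1.96/3.365\approx 58\%$ as large as the original. This percentage does not depend on $z$.

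Suppose true effects are drawn from $N(0,\tau^2)$. Given $z$, the replication estimate is symmetrically distributed around $\lambda z$, where $\lambda=\tau^2/(1+\tau^2)$. When $\tau^2\approx1.395$, the shrinkage factor $\lambda$ is also 58%. The replication estimate is then centered on the hurdle it must clear, at every value of $z$.

**Table 1. Replication probability by original t-ratio**

| Effect variance $\tau^2$ | $\lambda$ | $z=1.96$ | $z=2.81$ | $z=4$ | $z\to\infty$ |
|---|---|---|---|---|---|
| 0.5 | 0.33 | 0.28 | 0.25 | 0.23 | 0.20 |
| 1.395 | 0.58 | 0.50 | 0.50 | 0.50 | 0.50 |
| 4 | 0.80 | 0.66 | 0.69 | 0.72 | 0.77 |

*Notes:* Entries evaluate equation (3) below at 92% intended power. The t-ratios 1.96 and 2.81 correspond to p-values of 0.05 and 0.005.

A publication rule can only reweight the t-ratios within a row. In the middle row this has no effect. In the bottom row, favouring large t-ratios raises the replication rate, and in the top row it lowers it.

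Two forces are at work. A larger t-ratio signals a larger true effect, but it also earns a smaller replication sample. In the middle row they cancel. One might expect that other effect distributions could be tuned to make them cancel at other levels, such as 61%. The next section shows that this is impossible.

## II. General Case

### *A. Model*

Write $c=1.96$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. I state Vu's model in standardized units.

1. **Effect.** A study has true effect $\Theta$ and standard error $\Sigma$. Its standardized effect $\mu=\Theta/\Sigma$ has distribution $G$.
2. **Estimate.** The original estimate $X$ has t-ratio $Z=X/\Sigma\sim N(\mu,1)$.
3. **Selection.** A significant result is published and chosen for replication with probability $p(|Z|)$. A *publication rule* is any measurable $p:[c,\infty)\to[0,1]$ that is not almost everywhere zero. By Vu's Proposition 1, the treatment of insignificant results is irrelevant.
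4. **Replication.** The replication estimate is drawn from $N(\Theta,X^2/h^2)$, where $h=c+\Phi^{-1}(1-\beta)$ and $1-\beta\in(1/2,1)$ is intended power. It succeeds if it is significant with the sign of $X$.

Given $Z=z$ and $\mu$, the success probability is $\Phi(h\mu/z-c)$. Reversing both signs changes neither selection nor success, so I take $G$ to be symmetric. A *literature* is any symmetric probability distribution $G$. Vu's convention of positive effects corresponds to the law of $|\mu|$.

Powering replications for a fixed fraction $\kappa\in(0,1)$ of the original estimate replaces $h$ by $h/\kappa$. The results cover such rules, with $1-\beta$ read as $\Phi(h-c)$ for the new $h$.

**Definition 1** (Replication curve and rate). *Let $f_G(z)=\int\phi(z-\mu)\,dG(\mu)$. The replication curve and the expected replication rate are*

$$R_G(z)=\frac{1}{f_G(z)}\int\Phi\Big(\frac{h\mu}{z}-c\Big)\phi(z-\mu)\,dG(\mu),\qquad z>0,\tag{1}$$

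$$RR(G,p)=\frac{\int_c^\infty R_G(z)\,p(z)f_G(z)\,dz}{\int_c^\infty p(z)f_G(z)\,dz}.\tag{2}$$

*For the threshold rule $p(z)=\mathbf 1\{z\ge k\}$ with $k\ge c$, write $RR(G,k)$.*

If $G=N(0,\tau^2)$, then $\mu\mid z\sim N(\lambda z,\lambda)$ with $\lambda=\tau^2/(1+\tau^2)$. For standard normal $\xi$ we have $\mathbb E\,\Phi(a+b\xi)=\Phi(a/\sqrt{1+b^2})$, so the replication curve is

$$R(\lambda,z)=\Phi\left(\frac{h\lambda-c}{\sqrt{1+\lambda h^2/z^2}}\right).\tag{3}$$

Appendix A establishes the properties of the replication curve used below. Appendix B contains the remaining proofs for this section.

### *B. Complete Invariance to Publication Bias*

**Definition 2** (Blind literature). *A literature $G$ is blind if $RR(G,p)$ is the same for every publication rule $p$.*

The point mass $\delta_0$ is trivially blind, with rate $\Phi(-c)\approx0.025$. The example of interest is

$$G^*=N\Big(0,\frac{c}{h-c}\Big).$$

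**Proposition 1** (A blind literature). *Every publication rule gives $RR(G^*,p)=1/2$. More generally, draw finitely many independent studies from $G^*$, and select some for independent replication by any possibly randomized procedure that uses only their t-ratios. Given the t-ratios and the selection, the replication outcomes are independent fair coin tosses.*

*Proof.* Under $G^*$ we have $\lambda=c/h$, so (3) equals $1/2$ for every $z$. Given all the t-ratios, the effects are independent with their individual posterior distributions. The selection carries no further information about them. ∎

In this literature, pass–fail outcomes contain no information about selection. This remains true if authors run many independent experiments and report only the most significant one. The main result is that there are no further examples.

**Proposition 2** (There is no other blind literature). *For any literature $G$, the following are equivalent.*

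1. *$G$ is blind.*
2. *$RR(G,p)$ is the same for all positive, differentiable, nondecreasing publication rules.*
3. *$RR(G,k)$ takes a common value at infinitely many thresholds in some bounded interval.*
4. *$G=\delta_0$ or $G=G^*$.*

Condition 2 uses the class of rules in Vu's Propositions 2 and 3. Thus his statement that the rate depends on selection among significant results holds for every literature with nonzero effects, except exactly one. Condition 3 shows that, in all those literatures, almost every increase in the threshold changes the rate. No smoothness, shape or moment assumption is placed on $G$.

The proof has two parts. A blind literature has a flat replication curve, and the equation expressing flatness extends to complex t-ratios. Comparing its limit at zero with its limit along the imaginary axis shows that either all effects are zero or the level is one half. At level one half, the equation becomes an infinite recurrence for Taylor coefficients, and the only solution with admissible growth is the normal one. Appendix C shows that $G^*$ is also the only blind literature when the true effect in the replication differs from the original by independent normal noise proportional to $\Sigma$.

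The example relies on the common power rule. If replications use the original sample size, the curve is $\mathbb E[\Phi(\mu-c)\mid z]$. Its derivative is $\operatorname{Cov}(\mu,\Phi(\mu-c)\mid z)$, which is positive for every $G\ne\delta_0$.

### *C. A Lower Bound on the Response*

Proposition 2 leaves open whether a literature with a rate of, say, 61% could be arbitrarily close to blind. At 92% intended power it cannot.

**Proposition 3** (Only three rates allow near-invariance). *Fix intended power, $k_1>c$ and $\varepsilon>0$. There is a $\delta>0$ such that every literature whose rate $RR(G,c)$ is at least $\varepsilon$ away from each of $\Phi(-c)$, $1/2$ and $1-\beta$ satisfies*

$$\max_{c\le k\le k_1}\big|RR(G,k)-RR(G,c)\big|\ge\delta.$$

*None of the three exceptional values can be omitted.*

The third value is approached by literatures whose effects are so large that thresholds almost never bind. The constant $\delta$ comes from a compactness argument. I do not have an explicit value, and it may be small.

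### *D. The Direction of the Response*

A high replication rate does not by itself determine the sign of the response. If effects are bounded, then $R_G(z)\to\Phi(-c)$ as $z\to\infty$, so a sufficiently strict threshold drives the rate toward 0.025.

I therefore consider *normal scale mixtures*, meaning arbitrary mixtures of $N(0,\tau^2)$ over $\tau\ge0$. This class includes the centered Laplace and Student distributions and allows an atom at zero.

**Proposition 4** (Normal literatures give the sharp lower bound). *Let $G$ be a normal scale mixture and let $c\le z_0<z_1$. Let $\lambda_0\in[0,1)$ be the unique solution of $R(\lambda_0,z_0)=R_G(z_0)$. If $R_G(z_0)\ge1/2$, or if $1-\beta\le0.95$, then*

$$R_G(z_1)\ge R(\lambda_0,z_1).$$

*Equality holds if and only if $G$ is normal or $\delta_0$.*

To pass from curves to rates, I order publication rules by how much they favour large t-ratios.

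**Definition 3** (Stricter rule). *A publication rule $\tilde p$ is stricter than $p$ if $\tilde p=gp$, where $g$ is nonnegative, nondecreasing, and not almost everywhere constant on $\{p>0\}$.*

Raising the threshold is one example. Reducing the publication probability of moderately significant results, as in Vu's Appendix C, is another.

**Proposition 5** (One half is the dividing line).

1. *If $G\neq G^*$ is a normal scale mixture and $RR(G,p)\ge1/2$, every stricter rule strictly raises the rate.*
2. *For every rule $p$ and every $q\in(\Phi(-c),1/2)$, there is a normal literature with $RR(G,p)=q$ in which every stricter rule strictly lowers the rate.*
3. *If $1-\beta\le0.95$, the supremum of the decrease in the rate, over normal scale mixtures, rules $p$ and stricter rules $\tilde p$, is*
$$\Delta=\max_{0\le\lambda\le c/h}\big[R(\lambda,c)-\Phi(h\lambda-c)\big].$$

At 92% intended power, this formula gives $\Delta\approx0.075$. Part 2 is an existence statement: other scale mixtures with low rates may gain from a stricter rule.

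## III. Implications for the Calibrated Literatures

Vu models effect magnitudes and standard errors as independent gamma variables. Their ratio has a polynomial tail, so no literature in this family is blind. By Proposition 2, the dependence on selection that he finds by simulation holds at every parameter value.

The blind literature is nevertheless similar to his calibrations in one basic respect. At 92% intended power, its share of significant results before selection is $2\Phi(-c\sqrt{1-c/h})\approx0.205$. His Appendix D reports 0.188 for psychology and 0.236 for economics.

Proposition 5 applies to his point estimates for psychology, where the gamma shape parameter for effects is 0.906. A gamma density with shape $\kappa<1$ is a mixture of exponential densities, because $x^{\kappa-1}$ is proportional to $\int_0^\infty t^{-\kappa}e^{-tx}dt$. Its symmetrization is therefore a mixture of Laplace distributions, and hence a normal scale mixture (Andrews and Mallows, 1974). Dividing by an independent standard error preserves this property. Given his simulated rate of 0.539, every stricter rule raises the rate in that model. The economics calibration, with shape 1.426, is outside the class.

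The observed rate in his psychology sample, 0.356, is on the other side of the dividing line. Some normal literature reproduces it and loses from every stricter rule. I do not claim that this literature fits the observed t-ratios. The point is that a rate of 36% cannot by itself establish that a stricter threshold would raise it.

## IV. Conclusion

Under the common power rule, the invariance found by Vu extends to all selection on t-ratios in exactly one literature with nonzero effects. In that literature half of the findings replicate. Among normal scale mixtures, the same level separates rates that a stricter rule cannot lower from rates that it can. An explicit constant in Proposition 3, and the case where intended power varies across replications, remain open.

# Appendix

## A. Properties of the Replication Curve

For a literature $G$, let $\nu$ be the probability measure proportional to $e^{-\mu^2/2}G(d\mu)$. Then $R_G=A/L$, where

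$$L(z)=\int e^{z\mu}\,d\nu,\qquad A(z)=\int\Phi(h\mu/z-c)\,e^{z\mu}\,d\nu .$$

The function $L$ is entire. Below, $\phi$ and $\Phi$ also denote their entire extensions.

**Lemma 1** (The level of a flat curve). *The curve $R_G$ is real analytic on $(0,\infty)$. If it is identically equal to $q$, then $G=\delta_0$ or $q=1/2$.*

*Proof.* For complex $a,b$ and real $\mu$,

$$\Phi(a\mu-b)=\Phi(-b)+a\int_0^\mu\phi(at-b)\,dt.\tag{4}$$

This is bounded in $\mu$, locally uniformly on $\{(a,b):\operatorname{Re}(a^2)>0\}$. Hence $A$ is holomorphic on $|\arg z|<\pi/4$, which gives the first claim.

Next, $|\Phi(y)|\le(1+|y|)e^{|y|^2/2}$ for complex $y$. For $|z|>2h$ it follows that

$$|\Phi(h\mu/z-c)|\le\big(1+c+|\mu|/2\big)\exp\big\{(c+|\mu|/2)^2/2\big\}.\tag{5}$$

The right side is $\nu$-integrable, even after multiplication by $e^{B|\mu|}$ for any $B$. So the integral defining $A$ is also holomorphic on the connected set $\{|z|>2h\}$.

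Suppose $R_G\equiv q$, and put $\pi_0=\nu(\{0\})$. Letting $z\downarrow0$ and using symmetry gives

$$q=\tfrac12(1-\pi_0)+\Phi(-c)\,\pi_0.\tag{6}$$

By the identity theorem, $A=qL$ throughout $\{|z|>2h\}$. For real $\omega\to\infty$, dominated convergence using (5) gives

$$\big(q-\Phi(-c)\big)L(i\omega)=\int\Big[\Phi\Big(\frac{h\mu}{i\omega}-c\Big)-\Phi(-c)\Big]e^{i\omega\mu}\,d\nu\longrightarrow0 .$$

On the other hand, $T^{-1}\int_0^TL(i\omega)\,d\omega=\int\frac{\sin T\mu}{T\mu}\,d\nu\to\pi_0$. Thus $(q-\Phi(-c))\pi_0=0$. Substituting (6) gives $\pi_0(1-\pi_0)=0$. If $\pi_0=1$ then $G=\delta_0$, and if $\pi_0=0$ then $q=1/2$. ∎

The next lemma is the core of Proposition 2. The case $a>0$ is needed only in Appendix C.

**Lemma 2** (A characterization of the normal law). *Let $a\ge0$, and let $\nu$ be a symmetric probability measure with $L(x)=\int e^{xm}\nu(dm)$ finite for all real $x$. If*

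$$\int\left[\Phi\left(\frac{c\,(m-x)}{\sqrt{x^2+a}}\right)-\frac12\right]e^{xm}\,\nu(dm)=0\qquad\text{for all }x>0,\tag{7}$$

*then $\nu=N(0,1)$.*

*Proof.* Put $W=\phi L$ and $F=W'$. It suffices to show that $F=0$, since then $L(x)=e^{x^2/2}$. The letter $C$ denotes finite constants.

*Step 1: growth.* Let $P_x(dm)=e^{xm}\nu(dm)/L(x)$. By (7), the $\Phi$ term has mean $1/2$ under $P_x$. For $x\ge1$, Markov's inequality gives

$$P_x(m>3x/2)\le\frac{1}{2\Phi\big(c/(2\sqrt{1+a})\big)}=:1-\delta<1 .$$

Therefore

$$\delta L(x)\le\int_{m\le3x/2}e^{m}e^{(x-1)m}\,\nu(dm)\le e^{3x/2}L(x-1).$$

Iterating gives $\log L(x)\le\frac34x^2+O(x)$ as $x\to\infty$. Since $L$ is even, $L(x)\le Ce^{x^2}$ on $\mathbb R$. Using $|L(\zeta)|\le L(\operatorname{Re}\zeta)$, we obtain

$$|W(\zeta)|\le Ce^{|\zeta|^2/2}\qquad(\zeta\in\mathbb C).$$

By Cauchy's estimate on the circle of radius $\sqrt n$, the $n$th Taylor coefficient of $W$ has modulus at most $C(e/n)^{n/2}$. Stirling's formula then gives

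$$F(x)=\sum_{n\ge0}d_n\frac{x^n}{\sqrt{n!}},\qquad |d_n|\le C(n+1).\tag{8}$$

Also, for standard normal $\xi$,

$$\int e^{m^2/8}\,\nu(dm)=\mathbb E\,L(\xi/2)\le C\,\mathbb E\,e^{\xi^2/4}<\infty.\tag{9}$$

*Step 2: a differential equation of infinite order.* Let $\phi_v$ be the $N(0,v)$ density, let $w(dm)=e^{m^2/2}\nu(dm)$, and set

$$U(v,x)=\int\phi_v(m-x)\,w(dm).$$

By (9), $U$ is holomorphic for $x\in\mathbb C$ and $\operatorname{Re}(1/v)>3/4$. This range of $v$ contains $(0,1]$ and the disc $|v-1|<1/3$. Moreover, $\partial_vU=\frac12\partial_x^2U$ and $U(1,\cdot)=W$.

For $0\le b<1$ and real $u$,

$$\left[\Phi\Big(\frac{bu}{\sqrt{1-b^2}}\Big)-\frac12\right]\phi(u)=\phi(0)\int_0^b\frac{u}{1-t^2}\,\phi_{1-t^2}(u)\,dt.$$

Indeed, both sides vanish at $b=0$ and have the same derivative in $b$. Take $u=m-x$ and $b=c/\sqrt{x^2+s}$, where $s=a+c^2$. Integrate against $w$, noting that $\phi(m-x)w(dm)=\phi(x)e^{xm}\nu(dm)$. Equation (7) becomes

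$$\int_0^b\partial_xU(1-t^2,x)\,dt=0 .$$

For large $x$ we have $b^2\le1/4$. Taylor expansion at $v=1$ then gives $\partial_xU(1-t^2,x)=\sum_j(-t^2/2)^jF^{(2j)}(x)/j!$, uniformly for $t\in[0,b]$. Integrating and dividing by $b$ yields, for all large $x$,

$$\sum_{j\ge0}\gamma_j\frac{F^{(2j)}(x)}{(x^2+s)^j}=0,\qquad\gamma_j=\frac{(-c^2/2)^j}{j!\,(2j+1)}.\tag{10}$$

*Step 3: a recurrence.* Substitute into (10) the series (8) and the expansion $(x^2+s)^{-j}=\sum_{l\ge0}\binom{-j}{l}s^lx^{-2j-2l}$. To justify rearranging, let $\bar F(\zeta)=\sum|d_n|\zeta^n/\sqrt{n!}$. By (8) and Cauchy–Schwarz, $|\bar F(\zeta)|\le Ce^{|\zeta|^2}$. For $j\ge1$ and $x>0$, Cauchy's estimate with radius $\sqrt j$ gives

$$\bar F^{(2j)}(x)\le C(2j)!\,j^{-j}e^{2x^2+2j}\le Ce^{2x^2}(4e^3)^j\,j!.$$

For $x^2>s$, the absolute values of the terms in the triple series therefore sum to at most

$$Ce^{2x^2}\sum_{j\ge0}\Big(\frac{2e^3c^2}{x^2-s}\Big)^j,$$

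which is finite for large $x$. So (10) is a Laurent series that converges outside a disc and vanishes on a real half-line. All its coefficients vanish. For $n\ge0$, the coefficient of $x^n$ multiplied by $\sqrt{n!}$ gives

$$\sum_{j,l\ge0}\gamma_j\binom{-j}{l}s^l\,Q_{n,j,l}\,d_{n+4j+2l}=0,\qquad Q_{n,j,l}=\frac{\sqrt{n!\,(n+4j+2l)!}}{(n+2j+2l)!}.\tag{11}$$

For $n\geq1$,

$$Q_{n,j,l}^2=\frac{n!}{(n+2l)!}\prod_{i=1}^{2j}\frac{n+2l+2j+i}{n+2l+i}\le n^{-2l}\binom{4j}{2j}\le16^jn^{-2l}.\tag{12}$$

The product formula also shows that $Q_{n,j,l}\to\mathbf 1\{l=0\}$ as $n\to\infty$.

*Step 4: only the zero solution is possible.* This step follows Perron's (1921) idea of comparing a recurrence with its constant-coefficient limit. Let $\rho=(3/2)^{1/4}$ and $u_n=\rho^{-n}d_n$. By (8), $\bar u_n=\sup_{i\ge n}|u_i|$ is finite. Equation (11) implies

$$\Big|\sum_{j\ge0}\gamma_j(3/2)^ju_{n+4j}\Big|\le\epsilon_n\bar u_n,\tag{13}$$

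where

$$\epsilon_n=\sum_{j,l\ge0}\Big|\gamma_j\binom{-j}{l}\Big|\,s^l\rho^{4j+2l}\,\big|Q_{n,j,l}-\mathbf 1\{l=0\}\big| .$$

By (12) and $|\binom{-j}{l}|\le2^{j+l}$, the summand is at most $2|\gamma_j|12^j2^{-l}$ once $n\ge4s\rho^2$. This bound is summable, so $\epsilon_n\to0$.

The characteristic function of the limiting recurrence is

$$S(y)=\sum_{j\ge0}\gamma_j(3/2)^jy^j=\int_0^1\exp\big(-\tfrac34c^2t^2y\big)\,dt .$$

It has no zero with $|y|\le1$. For real $y$ the integrand is positive. For nonreal $y$ its imaginary part has one strict sign on $0<t\le1$, because $\frac34c^2<2.89<\pi$. Hence $1/S$ is holomorphic near the closed unit disc, and $1/S(y)=\sum_i\kappa_iy^i$ with $K=\sum_i|\kappa_i|<\infty$. Multiplying the two series gives

$$u_n=\sum_{i\ge0}\kappa_i\sum_{j\ge0}\gamma_j(3/2)^ju_{n+4i+4j}.$$

By (13), $\bar u_n\le K(\sup_{i\ge n}\epsilon_i)\,\bar u_n$. Thus $\bar u_n=0$ for large $n$, and only finitely many $d_n$ are nonzero. If $n$ were the largest index with $d_n\ne0$, equation (11) would read $d_n=0$. Therefore $F=0$. ∎

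The last lemma concerns the normal curves (3). Writing $y$ for the argument of $\Phi$ in (3), differentiation gives

$$r(\lambda,z):=\partial_\lambda R(\lambda,z)=\phi(y)\,\frac{zh\,(2z^2+\lambda h^2+ch)}{2(z^2+\lambda h^2)^{3/2}}>0.\tag{14}$$

For fixed $z$, define $J(\lambda)=\lambda+z^{-1}\partial_z\log r(\lambda,z)-z^{-2}$.

**Lemma 3** (An inequality for normal curves). *Let $z\ge c$ and $\Lambda\in[0,1]$. If $\Lambda\ge c/h$, or if $1-\beta\le0.95$, then $(\lambda-\Lambda)\big(J(\lambda)-J(\Lambda)\big)\ge0$ for all $\lambda\in[0,1]$.*

*Proof.* From (14),

$$J(\lambda)=\lambda-\frac{\lambda h^2(h\lambda-c)^2}{(z^2+\lambda h^2)^2}+\frac{4}{2z^2+\lambda h^2+ch}-\frac{3}{z^2+\lambda h^2}.$$

Put $v=1+\lambda h^2/z^2$, $d=ch/z^2$ and $D=1+d$, so that $\lambda=c/h$ corresponds to $v=D$. Then $(h^2/z^2)J(\lambda)$ equals

$$H(v)=(v-1)\left(1-\frac{(v-D)^2}{v^2}\right)+\frac{d^2}{c^2}\left(\frac4{v+D}-\frac3v\right),$$

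and

$$T(v):=v^2H'(v)=2D+D^2-\frac{2D^2}{v}+\frac{d^2}{c^2}\left(3-\frac{4v^2}{(v+D)^2}\right).$$

For $v\ge D$ we have $T(v)\ge D^2-d^2/c^2>0$, so $H$ is increasing there. On $[1,D]$, the first term of $H$ is at most $D-1$, which is its value at $D$, and the second term is increasing. Hence $H(v)\le H(D)$ on $[1,D]$. This proves the claim when $\Lambda\ge c/h$.

Now suppose $1-\beta\le0.95$, so that $d\le h/c<1.84<c$. It suffices to show that $T>0$ on $[1,D]$. On that interval,

$$v^2T'(v)=2D^2-\frac{d^2}{c^2}\,\frac{8Dv^3}{(v+D)^3}\ge2D^2-D>0.$$

Finally,

$$T(1)=1-\Big(1-\frac3{c^2}\Big)d^2-\frac4{c^2}\Big(\frac d{2+d}\Big)^2>1-0.742-0.240>0,$$

where the two subtracted terms increase in $d$ and have been bounded at $d=1.84$. ∎

## B. Proofs of Propositions

**Proof of Proposition 2.** Condition 4 implies condition 1 by Proposition 1 and the identity $R_{\delta_0}\equiv\Phi(-c)$. Condition 1 clearly implies condition 2. Every threshold rule is an almost-everywhere limit of increasing logistic rules, so condition 2 implies condition 3 by dominated convergence.

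Assume condition 3, with common value $q$. By Lemma 1, the function $k\mapsto\int_k^\infty(R_G-q)f_G\,dz$ is real analytic on $(0,\infty)$. Its zeros accumulate at a point of $[c,\infty)$, so it vanishes identically. Differentiating gives $R_G\equiv q$.

If $G\neq\delta_0$, Lemma 1 gives $q=1/2$. Put $\lambda=c/h$, $m=\mu/\sqrt\lambda$ and $x=\sqrt\lambda\,z$. Then

$$z\mu=xm,\qquad \frac{h\mu}{z}-c=\frac{c\,(m-x)}{x}.$$

The identity $A=L/2$ is now equation (7) with $a=0$, for the law of $m$ under $\nu$. By Lemma 2, $\mu\sim N(0,\lambda)$ under $\nu$. Since $G(d\mu)$ is proportional to $e^{\mu^2/2}\nu(d\mu)$, we conclude that $G=N(0,\lambda/(1-\lambda))=G^*$. ∎

**Proof of Proposition 3.** For $\mu\ge0$ and $Z\sim N(\mu,1)$, define

$$s_k(\mu)=\mathbb P(|Z|\ge k),\qquad t_k(\mu)=\mathbb E\big[\Phi(h\mu/Z-c)\,\mathbf 1\{|Z|\ge k\}\big].$$

Both functions extend continuously to $[0,\infty]$, with $s_k(\infty)=1$ and $t_k(\infty)=1-\beta$. Also $s_k\ge2\Phi(-k)>0$. The rate $RR(G,k)$ is the ratio of the integrals of $t_k$ and $s_k$ against the law of $|\mu|$. It therefore extends to a weakly continuous function on the compact set of probability measures on $[0,\infty]$.

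Suppose no $\delta$ exists. Take a sequence of literatures that satisfy the hypothesis and whose responses tend to zero, and pass to a weak limit. The limit has a constant rate $q$ for $k\in[c,k_1]$, and $q$ is at least $\varepsilon$ away from the three listed values.

Let $\pi_\infty$ be the limit's mass at infinity. If $\pi_\infty=1$, then $q=1-\beta$, a contradiction. Otherwise, let $G$ be the symmetrization of its normalized finite part. Then

$$2(1-\pi_\infty)\int_k^\infty(R_G-q)f_G\,dz+\pi_\infty(1-\beta-q)=0,\qquad k\in[c,k_1].$$

Differentiating gives $R_G=q$ on $(c,k_1)$, and hence on $(0,\infty)$ by analyticity. Lemma 1 forces $q\in\{\Phi(-c),1/2\}$, again a contradiction.

The literatures $\delta_0$ and $G^*$ show that the first two exceptions are needed. For the third, put mass one half at each of $\pm\mu$ and let $\mu\to\infty$. The rate tends to $1-\beta$ uniformly over $k\in[c,k_1]$. ∎

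**Proof of Proposition 4.** A normal component with shrinkage factor $\lambda$ has marginal density $\sqrt{1-\lambda}\,\phi(z)e^{\lambda z^2/2}$. Let $M$ be the mixing law of $\lambda\in[0,1)$, weighted by $\sqrt{1-\lambda}$. Write $\mathbb E_z$ for expectation under the probability measure proportional to $e^{\lambda z^2/2}M(d\lambda)$. Then $R_G(z)=\mathbb E_zR(\lambda,z)$.

By (14) and the implicit function theorem, there is a unique $\Lambda(z)\in[0,1)$ with $R(\Lambda(z),z)=R_G(z)$, and it is continuously differentiable. It satisfies

$$\int\big[R(\lambda,z)-R(\Lambda(z),z)\big]e^{\lambda z^2/2}\,M(d\lambda)=0.\tag{15}$$

Differentiating in $z$, and writing differences as oriented integrals, gives

$$r(\Lambda,z)\,\Lambda'(z)=\mathbb E_z\int_\Lambda^\lambda r(s,z)\big[\lambda z+\partial_z\log r(s,z)\big]\,ds .$$

The bracket equals $z(\lambda-s)+zJ(s)+1/z$. By (15), $\mathbb E_z\int_\Lambda^\lambda r(s,z)\,ds=0$, so the constant $zJ(\Lambda)+1/z$ may be subtracted from it. This yields

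$$r(\Lambda,z)\,\Lambda'(z)=z\,\mathbb E_z\int_\Lambda^\lambda r(s,z)\big[(\lambda-s)+J(s)-J(\Lambda)\big]\,ds.\tag{16}$$

Whenever Lemma 3 applies, the inner integral is strictly positive for every $\lambda\ne\Lambda$.

If $M$ is concentrated at one point, then $G$ is normal or $\delta_0$, the function $\Lambda$ is constant, and equality holds. Otherwise, (16) gives $\Lambda'>0$ throughout $[c,\infty)$ when $1-\beta\le0.95$. At any intended power, it gives $\Lambda'>0$ wherever $\Lambda\ge c/h$. The condition $R_G(z_0)\ge1/2$ is equivalent to $\Lambda(z_0)\ge c/h$, in which case $\Lambda$ stays in that region and increases strictly after $z_0$. Under either hypothesis $\Lambda(z_1)>\lambda_0$, and (14) gives $R_G(z_1)>R(\lambda_0,z_1)$. ∎

**Proof of Proposition 5.** By (3), $R(\lambda,\cdot)$ is strictly increasing if $\lambda>c/h$ and strictly decreasing if $0<\lambda<c/h$. It is constant if $\lambda\in\{0,c/h\}$.

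*Part 1.* If $R_G(z_0)\ge1/2$ and $z_1>z_0\ge c$, Proposition 4 gives

$$R_G(z_1)\ge R(\lambda_0,z_1)\ge R(\lambda_0,z_0)=R_G(z_0).$$

Both inequalities are equalities only if $G=G^*$. Let $q=RR(G,p)\ge1/2$, and let $\bar z$ be the smallest $z\ge c$ with $R_G(z)\ge q$. It exists because $q$ is an average of the continuous function $R_G$. Then $R_G<q$ on $[c,\bar z)$ and $R_G>q$ on $(\bar z,\infty)$. Since $\int_c^\infty(R_G-q)pf_G\,dz=0$,

$$\int_c^\infty(R_G-q)\,g\,p\,f_G\,dz=\int_c^\infty(R_G-q)\big(g-g(\bar z)\big)p\,f_G\,dz>0.$$

The inequality is strict because $g$ is not almost everywhere constant on $\{p>0\}$. Hence $RR(G,\tilde p)>q$.

*Part 2.* For fixed $p$, the rate of a normal literature is continuous in $\lambda\in[0,c/h]$, with endpoint values $\Phi(-c)$ and $1/2$. It therefore equals $q$ at some interior $\lambda$. The curve is strictly decreasing there, so the argument of part 1 applies with the sign reversed.

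*Part 3.* For $c\le z_0\le z_1$, Proposition 4 gives

$$R_G(z_0)-R_G(z_1)\le R(\lambda_0,z_0)-R(\lambda_0,z_1)\le\Delta.$$

The second inequality holds because a normal curve is either nondecreasing or decreases from $R(\lambda_0,c)$ to $\Phi(h\lambda_0-c)$. The absolute t-ratio selected by $\tilde p$ dominates the one selected by $p$ in the likelihood ratio order. The two can therefore be coupled so that the former is always at least as large. Taking expectations bounds the decrease by $\Delta$.

For sharpness, take the normal literature whose $\lambda$ attains the maximum. Let $p=1$ on $[c,c+\epsilon]$ and $p=\epsilon^2$ elsewhere, and let $g=\mathbf 1\{z\ge1/\epsilon\}$. As $\epsilon\downarrow0$, the two rates tend to $R(\lambda,c)$ and $\Phi(h\lambda-c)$. ∎

## C. Heterogeneous Effects

Suppose the true effect in the replication is $\Theta+\eta\Sigma\xi$, where $\eta>0$ is fixed and $\xi$ is an independent standard normal variable. The replication's sample size and test are unchanged. For $z>0$, the success probability in (1) becomes

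$$\Phi\left(\frac{h\mu-cz}{\sqrt{z^2+h^2\eta^2}}\right).\tag{17}$$

**Proposition 6** (Uniqueness under heterogeneity). *In this model, $G^*$ is the only blind literature, and its rate is $1/2$.*

*Proof.* Under $G^*$, the variable $h\mu-cz$ is symmetric about zero given $z$. So (17) has conditional mean $1/2$.

Conversely, let $G$ be blind with rate $q$. By (4), the curve defined using (17) is real analytic on all of $\mathbb R$. The argument for Proposition 2 shows that it equals $q$ everywhere. At $z=0$ it equals $\int\Phi(\mu/\eta)\,d\nu$, which is $1/2$ by symmetry. With $\lambda=c/h$, $m=\mu/\sqrt\lambda$ and $x=\sqrt\lambda\,z$, the argument of $\Phi$ in (17) becomes $c(m-x)/\sqrt{x^2+ch\eta^2}$. Lemma 2 with $a=ch\eta^2$ then gives $G=G^*$. ∎
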